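\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\begin{document}

\title{Sharp Gaps to Capacity for Relay Channels with Inter-symbol Interference and Colored Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decode-and-forward (DF) rate, the Gaussian compress-and-forward (CF) rate and the frequency-domain cut-set expression of Choudhuri and Mitra are compared with the capacity of the real, full-duplex relay channel with inter-symbol interference and mutually independent colored Gaussian noises. The worst-case excess of capacity over the better of the two rates, taken over all channels of memory $m$ and all powers, is shown to be
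\[
\frac12\log 3-\Big(\frac{\log 2}{3\pi}+o(1)\Big)\frac{\log m}{m}
\]
nats per sample as $m\to\infty$. The cut-set expression is not an upper bound on capacity, but capacity exceeds it by at most $\frac12\log\frac43$. The expression itself exceeds the better of DF and CF by at most $\frac12\log\frac94$, and a time-invariant linear relay filter outperforms the better of the two by at most half a bit. Each of these three constants is approached as the memory grows. The converse for the term of order $(\log m)/m$ rests on a Remez-type inequality for rational functions. The matching channels have white noise and are built from Chebyshev polynomials.
\end{abstract}

\section{Introduction}
Since the work of van der Meulen \cite{Meulen} and of Cover and El Gamal \cite{Cover}, relay channels have mainly been studied through three quantities: the decode-and-forward (DF) rate, the compress-and-forward (CF) rate and the cut-set bound. Choudhuri and Mitra \cite{CM} gave frequency-domain versions of all three for links with inter-symbol interference (ISI) and colored Gaussian noise. We denote them by $C_{DF}$, $C_{CF}$ and $C^{up}$. They concluded that their results suggest the optimality of OFDM signaling, and they asked whether a linear filter at the relay can outperform both achievable rates.

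In this paper, we determine how far these results can be improved. We consider a strictly causal relay, separate power constraints, and independent noises at the two receivers. The worst-case gap between the capacity $C$ and $\max\{C_{DF},C_{CF}\}$ is $\frac12\log3$, or about $0.792$ bit per sample. We also find, with its exact constant, the leading correction to this value for channels of memory $m$. The gap splits into two parts,
\[
\tfrac12\log3=\tfrac12\log\tfrac94+\tfrac12\log\tfrac43 .
\]
The first is the worst-case distance from the two rates to $C^{up}$. The second is the worst-case amount by which capacity \emph{exceeds} $C^{up}$, contrary to \cite[Theorem 4]{CM}. Finally, the best possible advantage of a time-invariant linear filter over both rates is half a bit. All of these values are suprema, approached by channels with long memory and large gains.

The closest prior work on gaps concerns memoryless channels. For scalar channels, Chang, Chung and Lee \cite{CCL} showed that CF is within half a bit per real sample of the cut-set bound. For vector channels with equal numbers of antennas, Jin and Kim \cite[Theorem 3]{JK}, refining \cite{KOE}, obtained $\frac12\log3$ per real dimension. Their argument, combined with Lemma~\ref{lem:upper} below, already gives the leading term of our converse. We show that for ISI channels the gap to the cut-set expression is the smaller number $\frac12\log\frac94$, while the gap to the true capacity does reach $\frac12\log 3$.

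The observation that link delays can invalidate the classical cut-set bound is due to El Gamal, Hassanpour and Mammen \cite{EHM}; see also \cite{WN} and Kramer's theory of in-block memory \cite{Kramer}. From \cite{EHM} we also take the idea of combining linear relaying with partial decoding. Linear relaying was shown to beat CF on some memoryless channels in \cite{EMZ}, and relay filters for ISI channels were designed numerically in \cite{KSL}. To our knowledge, the worst-case sizes of these effects were not known.

The dependence on $m$ comes from approximation theory. In a nearly worst channel, the two links into the destination have comparable gains on most of the band, and the relay's link is far stronger on the remainder. Finite memory limits how narrow that remainder can be. We quantify this by an inequality for rational functions, whose constant is the growth rate in the sharp polynomial Remez inequality of Tikhonov and Yuditskii \cite{TY} (see \cite{GT} for $L^p$ versions).

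Section II gives the model and the rate expressions. Section III proves bounds that hold for every memory, and Section IV states the main theorem and proves its converse. Section V constructs the matching channels. Section VI treats the remaining constants by examples, and Section VII concludes.

\section{Channel Model and Rate Relationships}
As in \cite{CM}, a \emph{linear Gaussian relay channel} (LGRC) of memory $m$ has real outputs
\begin{align*}
y_{Rk}&=\sum_{i=0}^m h_{SRi}x_{S(k-i)}+v_{Rk},\\
y_{Dk}&=\sum_{i=0}^m\big(h_{SDi}x_{S(k-i)}+h_{RDi}x_{R(k-i)}\big)+v_{Dk}.
\end{align*}
The noises are stationary, zero-mean and Gaussian, with continuous, strictly positive spectra $N_R$ and $N_D$. They are independent of each other and of the message. In a code of length $n$, the inputs vanish outside $1\le k\le n$, and $x_{Rk}$ is a function of $y_{R1},\dots,y_{R(k-1)}$. The source and the relay each have an average power constraint over the code length. Since the taps are arbitrary, we normalize both powers to one.

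Logarithms are natural. We write $\av f=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$ and $|E|=\av{1_E}$. Let $\mathcal P$ be the set of functions $p\ge0$ with $\av p\le1$. With $w=e^{-j\omega}$ and $H_q(w)=\sum_ih_{qi}w^i$, the link gains are
\[
a=\frac{|H_{SR}|^2}{N_R},\qquad b=\frac{|H_{RD}|^2}{N_D},\qquad c=\frac{|H_{SD}|^2}{N_D}.
\]
The expression of \cite[Theorem 4]{CM} is
\begin{equation}\label{eq:up}
C^{up}=\frac12\sup\min\Big\{\av{\log(1+\alpha(a+c)p)},\ \big\langle\log\big(1+cp+br+2\sqrt{(1-\alpha)bcpr}\big)\big\rangle\Big\},
\end{equation}
where the supremum is over $p,r\in\mathcal P$ and functions $0\le\alpha\le1$. The rate $C_{DF}$ of \cite[Theorem 3]{CM} is obtained by replacing $a+c$ with $a$ in the first term.

For CF, let $\hat N_R$ be the spectrum of the quantization noise and put $\beta=N_R/(N_R+\hat N_R)\in[0,1)$. The value $\beta=0$ means that a frequency is not described. Define
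\[
T_1=\av{\log(1+(c+\beta a)p)},\qquad T_2=\av{\log(1+cp+br)+\log(1-\beta)}.
\]
The rate of \cite[Theorem 5]{CM} is the supremum of $T_1/2$ subject to $T_1\le T_2$. If $T_1>T_2>-\infty$, scaling $\beta$ toward zero lowers $T_1$ and raises $T_2$ continuously until they meet. Hence
\begin{equation}\label{eq:cf}
C_{CF}=\frac12\sup_{p,r,\beta}\min\{T_1,T_2\}.
\end{equation}
Throughout, $C_{DF}$, $C_{CF}$ and $C^{up}$ denote these formulas. We do not use the optimality claims of \cite{CM}.

A \emph{relay filter} is a series $G(w)=\sum_{i\ge1}g_iw^i$ with real, absolutely summable coefficients. A relay that applies it produces the effective gains
\[
c_G=\frac{|H_{SD}+H_{RD}GH_{SR}|^2}{N_G},\qquad b_G=\frac{|H_{RD}|^2}{N_G},\qquad N_G=N_D+|H_{RD}G|^2N_R .
\]
The rate of linear time-invariant relaying \cite{KSL} is $C_{LTI}=\frac12\sup\av{\log(1+c_Gp)}$. The supremum is over relay filters and even $p\in\mathcal P$ with $\av{|G|^2N_R(1+ap)}\le1$.

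\section{Bounds on the Capacity of the LGRC}

\subsection{Capacity Upper Bound}
The derivation of (\ref{eq:up}) in \cite{CM} treats a block of $n$ samples as one letter of a memoryless relay channel. This prevents the relay from responding within a block, which the relay of an LGRC is free to do. The first inequality below limits the value of that freedom.

\begin{theorem}\label{thm:uniform}
Every LGRC satisfies
\begin{align}
C&\le C^{up}+\tfrac12\log\tfrac43,\label{eq:g1}\\
C^{up}&\le C_{CF}+\tfrac12\log\tfrac94,\label{eq:g2}\\
C_{LTI}&\le C_{CF}+\tfrac12\log2 .\label{eq:g3}
\end{align}
\end{theorem}

We first need a valid upper bound. The following is a spectral counterpart of the cut-set bounds for relays with lookahead \cite{EHM,WN}. It is proved in Appendix A.

\begin{lemma}\label{lem:upper}
Every LGRC satisfies $2C\le\sup_{p,r\in\mathcal P}\min\{U_1,U_2\}$, where
\[
U_1=\av{\log(1+(a+c)p)},\qquad U_2=\big\langle\log\big(1+(\sqrt{cp}+\sqrt{br})^2\big)\big\rangle .
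\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $\alpha=3/4$ in (\ref{eq:up}). Since $x^2+xy+y^2\ge\frac34(x+y)^2$, the two terms there are at least $U_1+\log\frac34$ and $U_2+\log\frac34$. Lemma~\ref{lem:upper} gives (\ref{eq:g1}).

For (\ref{eq:g2}), fix $p,r,\alpha$. At each frequency put $\rho=\sqrt{1-\alpha}$ and $\beta=(1-\rho)/(2-\rho)$. Since $(1+\rho)(2-\rho)\le\frac94$, we have $\alpha\le\frac94\beta$ and $1+\rho\le\frac94(1-\beta)$. Therefore
\begin{align*}
1+\alpha(a+c)p&\le\tfrac94\big(1+(c+\beta a)p\big),\\
1+cp+br+2\rho\sqrt{bcpr}&\le(1+\rho)(1+cp+br)\le\tfrac94(1-\beta)(1+cp+br).
\end{align*}
Averaging the logarithms gives (\ref{eq:g2}).

For (\ref{eq:g3}), fix a feasible pair $G,p$ and put
\[
r=|G|^2N_R(1+ap),\quad t=\frac{|H_{RD}G|^2N_R}{N_D},\quad\beta=\frac t{1+t},\quad z=\frac{(c+ta)p}{1+t}.
\]
Then $r\in\mathcal P$ and $c_Gp\le(\sqrt c+\sqrt{ta})^2p/(1+t)\le2z$. Also $(c+\beta a)p\ge z$, and $br=t(1+ap)$ gives $(1-\beta)(1+cp+br)=1+z$. Thus $T_1$ and $T_2$ are both at least $\av{\log(1+c_Gp)}-\log2$.
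\end{proof}

\subsection{Achievable Rate: Filtering with Partial Decoding}
In the next scheme, the relay sends the sum of its filtered observation and a codeword. The codeword carries information that the relay decoded earlier.

\begin{theorem}\label{thm:ach}
Let $N_R=N_D=1$ and let $G$ be a relay filter. Let $p,q\ge0$ be even, bounded and piecewise continuous, with $\av p\le1$ and $\av{|G|^2(1+ap)+q}\le1$. Then $2C\ge\min\{W_1,W_2\}$, where
\[
W_1=\av{\log(1+\max\{a,c_G\}p)},\qquad W_2=\av{\log(1+c_Gp+b_Gq)}.
\]
\end{theorem}

\begin{proof}
By scaling $G,p,q$ slightly and truncating $G$, we may assume that $G$ is a polynomial and that both power inequalities are strict. This changes $W_1$ and $W_2$ arbitrarily little.

Use blocks of $n$ samples, each preceded by a cyclic prefix of length $2m+\deg G$. The source sends a vector $x$ with its prefix. The relay sends a vector $u$ with its prefix, plus the output of $G$ applied to the samples received since that prefix began. Both receivers discard the prefix before decoding, which leaves
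\[
y_R=H_{SR}^c\,x+v_R,\qquad y_D=(H_{SD}+H_{RD}GH_{SR})^c\,x+H_{RD}^c\,u+v' .
\]
Here the superscript $c$ denotes circular convolution. The noise $v'$ is a segment of a process with spectrum $N_G$, and it depends only on noise samples in the current block and its prefix. We have thus obtained a memoryless vector relay channel with inputs $(x,u)$.

For any joint distribution of $(x',x,u)$, partial decode-and-forward \cite[Theorem 7]{Cover}, \cite[Theorem 16.3]{EK} achieves
\[
\min\{I(x';y_R|u)+I(x;y_D|u,x'),\ I(x,u;y_D)\}
\]
per block. Take $x$ and $u$ independent and Gaussian, with circulant covariances whose eigenvalues sample $p$ and $q$. Let $x'$ consist of the DFT coefficients of $x$ at the frequencies where $a\ge c_G$.

The covariance of $v'$ differs from the circulant matrix with symbol $N_G$ in a bounded number of entries. All output and noise covariances involved have eigenvalues between $1$ and a constant. By eigenvalue interlacing, replacing the one matrix by the other changes each mutual information by $O(1)$. After this replacement, the two rates per sample are Riemann sums that tend to $W_1/2$ and $W_2/2$.

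It remains to check the powers. In the random code with a correctly decoding relay, the triples $(x,u,v_R)$ along a codeword are i.i.d.\ with independent components. The average powers therefore concentrate around values that tend to $\av p$ and $\av{|G|^2(1+ap)+q}$ as $n\to\infty$. A node that is about to exceed its energy budget falls silent, which adds only a vanishing error probability.
\end{proof}

\section{Limiting Gap of the Relay Channel with Memory}
Define
\[
\Delta_m=\sup\big(C-\max\{C_{DF},C_{CF}\}\big),
\]
where the supremum is over all LGRCs of memory $m$. Theorem~\ref{thm:uniform} gives $\Delta_m\le\frac12\log3$. Our main result is the following.

\begin{theorem}\label{thm:main}
As $m\to\infty$,
\[
\Delta_m=\frac12\log3-\Big(\frac{\log2}{3\pi}+o(1)\Big)\frac{\log m}{m}.
\]
The same expansion holds if the noises are required to be white, or if $C_{DF}$ is omitted from the maximum.
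\end{theorem}

The lower bound is Theorem~\ref{thm:ext} in the next section. The upper bound uses two lemmas. The first shows that a gap near $\frac12\log3$ forces $\log(b/c)$ to have a large integral over a small set.

\begin{lemma}\label{lem:stab}
Fix $0<\eta\le\frac14$, and put
\[
\Lambda=2/\eta^2,\qquad\gamma=\eta/(3+2\Lambda),\qquad d=\log2-\eta+\log(1-\eta)>0 .
\]
For an LGRC with $H_{SD}\not\equiv0$, let $E=\{b>\Lambda c\}$ and $L=\av{\log^+(b/\Lambda c)}$. Then
\[
2(C-C_{CF})\le\log\Big(\frac1{1+\gamma e^{-L}}+2e^{-d|E|}\Big).
\]
\end{lemma}

\begin{proof}
Fix $p,r\in\mathcal P$ and let $R=\min\{U_1,U_2\}$. We evaluate $T_1$ and $T_2$ at a constant $0<\beta\le\frac12$ and at the spectra
\[
p'=(1-\eta)p+\eta,\qquad r'=(1-\eta)r+\eta,
\]
which belong to $\mathcal P$. By concavity, $p/p'\le1+\eta(p-1)\le e^{\eta(p-1)}$, and likewise for $r$.

We begin with $T_2$. Put $\Phi=(\sqrt{cp}+\sqrt{br})^2$, $\Phi'=cp'+br'$ and $\chi=e^{\eta(p+r-2)/2}$. Then $2\chi\ge1$ and $\av{\log\chi}\le0$. The Cauchy--Schwarz inequality gives $\Phi\le(p/p'+r/r')\Phi'\le2\chi\Phi'$. Hence $1+\Phi\le2\chi(1+\Phi')$ at every frequency. On $E$ we have the better estimate
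\[
\Phi\le b\big(\sqrt{\eta^2p/2}+\sqrt r\big)^2\le b\Big(1+\frac{\eta p}2\Big)(\eta+r)\le\frac{e^{\eta p/2}}{1-\eta}\,\Phi' .
\]
The factor multiplying $\Phi'$ lies between $1$ and $2e^{-d}\chi$, so $1+\Phi\le2e^{-d}\chi(1+\Phi')$ on $E$. Averaging the logarithms, we obtain
\begin{equation}\label{eq:s2}
e^{T_2}\ge\tfrac12(1-\beta)\,y\,e^R,\qquad y=e^{d|E|}\le2 .
\end{equation}

For $T_1$, the inequalities $\beta\le\frac12$, $e^\eta+\eta\le2$ and $p'\ge\eta$ give
\[
\frac{1+(c+\beta a)p'}\beta\ge2+(a+c)p'+cp'\ge e^{\eta(1-p)}\big(1+(a+c)p\big)+\eta(1+c).
\]
Geometric means are superadditive, as is seen by applying Jensen's inequality to $f/(f+g)$ and $g/(f+g)$. Therefore
\[
e^{T_1}\ge\beta\big(e^{U_1}+\eta e^{\av{\log(1+c)}}\big).
\]
Furthermore, $\Phi\le(b+c)(p+r)$ implies
\[
1+\Phi\le\max\{1,b/\Lambda c\}\,(1+c)\,\big(1+(1+\Lambda)(p+r)\big).
\]
By Jensen's inequality, $U_2\le L+\av{\log(1+c)}+\log(3+2\Lambda)$. It follows that
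\begin{equation}\label{eq:s1}
e^{T_1}\ge\beta\,x\,e^R,\qquad x=1+\gamma e^{-L}.
\end{equation}
Choose $\beta=y/(2x+y)\le\frac12$. The right sides of (\ref{eq:s2}) and (\ref{eq:s1}) then both equal $e^R/(1/x+2/y)$. The claim follows from (\ref{eq:cf}) and Lemma~\ref{lem:upper}.
\end{proof}

The ratio $b/c=|H_{RD}/H_{SD}|^2$ does not involve the noise spectra. The second lemma, proved in Appendix B, limits how strongly its logarithm can concentrate.

\begin{lemma}\label{lem:remez}
Let $P$ and $Q\not\equiv0$ be polynomials of degree at most $m$. Let $E$ be the subset of the unit circle where $|P|>|Q|$. If $|E|<1$, then
\[
\av{\log^+|P/Q|}\le m\artanh\sin\frac{\pi|E|}2 .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $H_{SD}\equiv0$, then Lemma~\ref{lem:upper} and the choice $\beta=\frac12$ give $C-C_{CF}\le\frac12\log2$. Otherwise, fix $\eta$ and $0<\epsilon<1$, and let $t=(1-\epsilon)\log m/(\pi m)$.

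If $|E|\ge t$, Lemma~\ref{lem:stab} gives
\[
2(C-C_{CF})\le\log(1+2e^{-dt})=\log3-\tfrac23dt+O(t^2).
\]
If $|E|<t$, apply Lemma~\ref{lem:remez} with $P=H_{RD}$ and $Q=\sqrt\Lambda H_{SD}$. It gives
\[
L\le2m\artanh\sin(\pi t/2)=(1-\epsilon)\log m+o(1).
\]
Lemma~\ref{lem:stab} then yields $2(C-C_{CF})\le\log3-(\gamma/3+o(1))m^{\epsilon-1}$, which is smaller than the first bound for large $m$.

Both estimates are uniform over the channel. Since $d\to\log2$ as $\eta\to0$, and $\epsilon$ is arbitrary, the upper bound follows.
\end{proof}

\section{Extremal Channels and Power Allocation}

\begin{theorem}\label{thm:ext}
For every sufficiently large $m$, there is an LGRC of memory $m$ with white noises for which
\[
C-\max\{C_{DF},C_{CF}\}\ge\frac12\log3-\frac{\log2}{3\pi}\,\frac{\log m}m-O\Big(\frac{\sqrt{\log m}}m\Big).
\]
\end{theorem}

On most of the band, the channel will have $a\gg b\approx c$. There a filter lets the relay double the amplitude at the destination while forwarding almost no noise. A narrow peak in $b$ carries the relay's decoded information and balances the two cuts. A still narrower notch in $a$ makes full decoding costly. The peak and the notch both come from the next lemma, which is proved in Appendix C.

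Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. Put $s=|\sin(\omega/2)|$ and $Z_n(w)=((1-w)/2)^n$, so that $|Z_n|=s^n$ on the circle.

\begin{lemma}\label{lem:cheb}
For $1\le n<m$ and $0<\delta\le\frac12$, let
\[
B_{n,\delta}=1+\frac1m\mathcal T_n(\delta/s)^2,\qquad E_\delta=\{s<\delta\},\qquad\text{so that }|E_\delta|=\frac2\pi\arcsin\delta\le\delta .
\]
There is a real polynomial $D_{n,\delta}$ of degree at most $n$, with no zeros in $|w|\le1$, such that $|D_{n,\delta}/Z_n|^2=B_{n,\delta}$ on the circle. Outside $E_\delta$ we have $1\le B_{n,\delta}\le1+1/m$. Moreover, with absolute implied constants,
\begin{align*}
\av{\log B_{n,\delta}}&=2n\delta+O(n\delta^3+\delta\log m+1/m),\\
\av{1_{E_\delta}/B_{n,\delta}}&=O\big(\delta/m+\delta(\log m)^2/n^2\big).
\end{align*}
\end{lemma}

The rest of this section proves Theorem~\ref{thm:ext}. Throughout, $m$ is large.

\subsection{The channel}
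Set
\[
\ell=\lfloor m/\sqrt{\log m}\rfloor,\qquad k=m-\ell-1,\qquad\delta=\frac{\log m}{2k},\qquad\xi=\frac1\ell<\delta .
\]
Write $B=B_{k,\delta}$, $D=D_{k,\delta}$, $\psi=1/B_{\ell,\xi}$, $F=D_{\ell,\xi}$, $E=E_\delta$ and $\mu=|E|$. Lemma~\ref{lem:cheb} gives
\begin{equation}\label{eq:par}
\mu=\frac{\log m}{\pi m}+O(\xi),\quad\av{\log B}=\log m+o(1),\quad\av{1_E/B}\le\frac1m,\quad\av{\log\psi}=-2+o(1).
\end{equation}
Note that $\mu^2=o(1/m)$.

For $\kappa\ge1$, let $A=\max\{\kappa\psi,1\}$. The mean $\av{\log A}$ is continuous in $\kappa$ and lies between $(1-\xi)(\log\kappa-1/m)$ and $\log\kappa$. We may therefore choose $\kappa$ so that
\begin{equation}\label{eq:bal}
\av{\log A}=\av{\log4B}-\tfrac34\mu .
\end{equation}
This choice satisfies $\log\kappa=\log4m+o(1)$. Since $\psi\ge\frac12$ outside $E_\xi$, we also have $\av{1/A}=O(\xi)$.

Let $\tilde F(w)=w^\ell F(1/w)$ and $N_R=N_D=1$. For a gain $S>0$, define
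\begin{equation}\label{eq:links}
H_{SR}=\sqrt{\kappa S}\,Z_kZ_\ell,\qquad H_{RD}=\sqrt S\,DF,\qquad H_{SD}=\sqrt S\,wZ_k\tilde F .
\end{equation}
These are real polynomials of degree at most $m$, and their gains satisfy $a=\kappa\psi c$ and $b=Bc$. Since $D$ and $F$ have no zeros in the closed disk,
\[
G_0=\frac{(-1)^\ell\,wZ_\ell}{\sqrt{\kappa S}\,DF^2}
\]
is a relay filter. On the circle $\psi=(-1)^\ell Z_\ell^2/(F\tilde F)$, and so
\begin{equation}\label{eq:filter}
H_{RD}G_0H_{SR}=\psi H_{SD},\qquad|H_{RD}G_0|^2=\psi/\kappa,\qquad|G_0|^2a=\psi^2/B .
\end{equation}
The logarithm of the modulus of a nonzero polynomial is integrable on the circle. By dominated convergence, we can take $S$ so large that
\begin{equation}\label{eq:S}
\av{\log(1+m/a)},\quad\av{\log(1+m/c)},\quad\av{|G_0|^2}\quad\text{are all at most }1/m .
\end{equation}
All rates will be compared with $J=\av{\log4Bc}$.

\subsection{Power allocation for DF and CF}
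Fix any $p,r,\beta$, and let $\tilde p=p+1/m$. Since $1+ap\le(a+m)\tilde p$, Jensen's inequality together with (\ref{eq:par}) and (\ref{eq:S}) gives
\begin{equation}\label{eq:dfval}
2C_{DF}\le\av{\log\kappa\psi c}+2/m=J-2+o(1).
\end{equation}

For CF, write $t=1/B\in[0,1]$. Then
\[
1+(c+\beta a)p\le(c+m)(1+\beta A)\tilde p,\qquad1+cp+br\le(c+m)B(t\tilde p+r).
\]
The arithmetic--geometric mean inequality gives
\[
(1+\beta A)(1-\beta)^2\le\frac{4A}{27}\Big(1+\frac1A\Big)^3,\qquad
\tilde p\,(t\tilde p+r)^2\le\frac4{2-t}\Big(\frac{2\tilde p+r}3\Big)^3 .
\]
We have $\av{(2\tilde p+r)/3}\le1+1/m$. By concavity and (\ref{eq:par}), we also have
\[
\av{\log(2-t)}\ge\av{1-t}\log2\ge(\mu-1/m)\log2 .
\]
Combining these estimates with (\ref{eq:S}) and (\ref{eq:bal}),
\begin{align*}
T_1+2T_2&\le3\av{\log c}+\av{\log A}+2\av{\log B}+\log\tfrac{16}{27}-\mu\log2+O(\xi)\\
&=3J-\tfrac34\mu-3\log3-\mu\log2+O(\xi).
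\end{align*}
The error term is uniform in $p,r,\beta$. As $\min\{T_1,T_2\}\le(T_1+2T_2)/3$, we obtain
\begin{equation}\label{eq:cfval}
2C_{CF}\le J-\log3-\frac\mu4-\frac\mu3\log2+O(\xi).
\end{equation}
Since $\log3<2$, (\ref{eq:dfval}) shows that $2C_{DF}$ obeys the same bound.

\subsection{Power allocation for filtering with partial decoding}
We apply Theorem~\ref{thm:ach} with
\[
(p,q)=\begin{cases}(\frac12,\ 2)&\text{on }E,\\[2pt](1+\frac\mu2,\ 0)&\text{outside }E,\end{cases}
\qquad G=\lambda G_0,\qquad\lambda=\sqrt{1-\tfrac32\mu-\tfrac2m}\,.
\]
The source power is $1-\mu^2/2$. By (\ref{eq:par}), (\ref{eq:filter}) and (\ref{eq:S}), the relay power is at most
\[
\lambda^2(1-\mu)\Big(1+\frac\mu2\Big)+\frac1{2m}+\frac1m+2\mu=1-\frac1{2m}+O(\mu^2)<1 .
\]
By (\ref{eq:filter}), $N_G=1+O(1/m)$ uniformly, $c_G=c(1+\lambda\psi)^2/N_G$ and $b_G=Bc/N_G$. In particular $\max\{a,c_G\}\ge Ac/N_G$, and (\ref{eq:bal}) gives
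\[
W_1\ge J-\tfrac34\mu+\av{\log p}-O(1/m)=J-\frac\mu4-\mu\log2-O(1/m).
\]
On $E$ we have $b_Gq=4Bc\,(\frac12+O(1/m))$. Outside $E$, both $\psi$ and $B$ are $1+O(1/m)$, so
\[
c_Gp=4Bc\Big(\frac{1+\lambda}2\Big)^2\Big(1+\frac\mu2\Big)\big(1+O(1/m)\big)=4Bc\Big(1-\frac\mu4+O(1/m)\Big).
\]
Hence $W_2$ satisfies the same lower bound as $W_1$, and
\[
2C\ge J-\frac\mu4-\mu\log2-O(1/m).
\]
Subtracting (\ref{eq:cfval}) gives
\[
2\big(C-\max\{C_{DF},C_{CF}\}\big)\ge\log3-\tfrac23\mu\log2-O(\xi).
\]
With the value of $\mu$ in (\ref{eq:par}), this proves Theorem~\ref{thm:ext} and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Illustrative Examples}
We start with a small channel on which the failure of the cut-set expression can be checked by hand. The two examples after it prove the following.

\begin{theorem}\label{thm:sharp}
Over LGRCs of arbitrary finite memory, none of the three constants in Theorem~\ref{thm:uniform} can be lowered. This remains true for white noises, and with $C_{CF}$ replaced by $\max\{C_{DF},C_{CF}\}$.
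\end{theorem}

\subsection{A channel of memory one}
This example is the relay without delay of \cite{EHM}, written as an LGRC. Take unit white noises, $H_{SR}=1$, $H_{RD}=1/\sqrt2$ and $H_{SD}=2w$. With $p=1$, the filter $G=w/\sqrt2$ uses unit power and gives $c_G=5=a+c$. By Theorem~\ref{thm:ach} and Lemma~\ref{lem:upper}, $C=\frac12\log6$.

In (\ref{eq:up}), put $\rho^2=\av{(1-\alpha)p}$. By the Jensen and Cauchy--Schwarz inequalities, the two terms are at most $\log(6-5\rho^2)$ and $\log(5.5+2\sqrt2\rho)$. These bounds meet at $\rho=\sqrt2/10$, so $C^{up}\le\frac12\log5.9<C$.

\subsection{Extremal channels for the cut-set expression}
Consider the channels (\ref{eq:links}). Subtracting (\ref{eq:g2}), and then (\ref{eq:g1}), from the bound of Theorem~\ref{thm:ext} gives
\begin{align*}
C-C^{up}&\ge\tfrac12\log\tfrac43-O\Big(\frac{\log m}m\Big),\\
C^{up}-\max\{C_{DF},C_{CF}\}&\ge\tfrac12\log\tfrac94-O\Big(\frac{\log m}m\Big).
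\end{align*}
Thus a single family of channels is extremal for both inequalities.

\subsection{A linear filter that gains half a bit}
Now remove the peak and widen the notch. In (\ref{eq:links}), take $k=0$, $D=1$, $\ell=m-1$ and $\kappa=m$. Take $F=D_{\ell,\delta}$ and $\psi=1/B_{\ell,\delta}$ with $\delta=\log m/(2\ell)$. Then $b=c$ and $a=m\psi c$, and (\ref{eq:filter}) holds with $B=1$. Lemma~\ref{lem:cheb} gives $\av{\log m\psi}=o(1)$ and $\av{1-\psi}=o(1)$. Choose $S$ as in (\ref{eq:S}).

The argument for (\ref{eq:dfval}), and the inequality $1+cp+br\le(c+m)(\tilde p+r)$, give
\[
2C_{DF}\le\av{\log c}+o(1),\qquad2C_{CF}\le\av{\log c}+\log2+o(1).
\]
On the other hand, $p=1$ and $G=\lambda G_0$ with $\lambda^2=1-1/m$ meet both power constraints. They give
\[
2C_{LTI}\ge\av{\log c}+2\av{\log(1+\lambda\psi)}-1/m=\av{\log c}+\log4-o(1).
\]
The filter therefore outperforms both rates by $\frac12\log2-o(1)$. This proves Theorem~\ref{thm:sharp} and answers the closing question of \cite{CM} with the best constant for time-invariant filters.

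\section{Conclusions}
For the relay channel with ISI and independent Gaussian noises, the better of the DF and Gaussian CF rates of \cite{CM} can be improved by up to $\frac12\log3$ per sample, and by no more. At memory $m$, the worst case falls short of this value by $(\frac{\log2}{3\pi}+o(1))\frac{\log m}m$. The frequency-domain cut-set expression becomes a valid bound when $\frac12\log\frac43$ is added, and no smaller constant suffices. Our extremal channels have very large gains and dynamic range, so these results describe worst cases rather than typical links. The exact value of $\Delta_m$ for a fixed memory is not determined here.

\appendices

\section{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
Consider a code of length $n$, and extend the observations to $n'=n+m$ samples. For a sequence $z_1,\dots,z_{n'}$ in $\mathbb R^\nu$, write $\hat z(\omega)=n'^{-1/2}\sum_kz_ke^{-jk\omega}$. We claim that if $z$ is random and $\Sigma=\mathsf E[\hat z\hat z^\dag]$ is positive definite at every frequency, then
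\begin{equation}\label{eq:ent}
h(z)\le\frac{n'}2\av{\log\det(2\pi e\Sigma)} .
\end{equation}
Define a real symmetric matrix $K$ by $z^TKz=n'\av{\hat z^\dag\Sigma^{-1}\hat z}$. This quadratic form has expectation $n'\nu$. Comparison with the Gaussian density of covariance $K^{-1}$ gives
\[
h(z)\le\frac{n'\nu}2\log2\pi e-\frac12\log\det K .
\]
Let $\{e_i\}$ be an orthonormal eigenbasis of $K$. Then $n'\av{\hat e_i^\dag\hat e_i}=1$ and $\sum_i\hat e_i\hat e_i^\dag=I$. Jensen's inequality gives
\[
\log\det K=\sum_i\log\big(n'\langle\hat e_i^\dag\Sigma^{-1}\hat e_i\rangle\big)\ge-n'\sum_i\langle\hat e_i^\dag(\log\Sigma)\hat e_i\rangle=-n'\av{\log\det\Sigma},
\]
which proves (\ref{eq:ent}).

Put $p=\mathsf E|\hat x_S|^2$ and $r=\mathsf E|\hat x_R|^2$. Both belong to $\mathcal P$. For $q\in\{R,D\}$, the function $\mathsf E|\hat v_q|^2$ is a Fej\'er mean of $N_q$. It is therefore positive and at most $(1+\epsilon_n)N_q$, where $\epsilon_n\to0$. Also $h(v_q)\ge\frac{n'}2\av{\log2\pi eN_q}$, because the entropy per sample of a stationary process decreases to its entropy rate.

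Let $M$ be the message and let $y'=h_{SD}*x_S+v_D$. Since $x_R$ is a function of $y_R$, the output $y_D$ is a function of $(y_R,y')$. Applying (\ref{eq:ent}) with $\nu=2$ gives
\[
I(M;y_D)\le h(y_R,y')-h(v_R)-h(v_D)\le\frac{n'}2(U_1+2\epsilon_n).
\]
Next, $v_D$ is independent of $(M,x_S,x_R)$, so
\[
\mathsf E|\hat y_D|^2\le(|H_{SD}|\sqrt p+|H_{RD}|\sqrt r)^2+(1+\epsilon_n)N_D .
\]
Applying (\ref{eq:ent}) with $\nu=1$ gives $I(M;y_D)\le h(y_D)-h(v_D)\le\frac{n'}2(U_2+\epsilon_n)$. Fano's inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:remez}}
\begin{proof}
We may assume that $\theta=\pi|E|/2$ is positive. The set $E$ is a finite union of arcs. Let $\zeta$ be the analytic function in the unit disk whose real part is the Poisson integral of $\frac\pi21_E$, normalized by $\zeta(0)=\theta$. It maps the disk into the strip $0<\operatorname{Re}\zeta<\pi/2$. It extends continuously to the circle, except at the endpoints $z_0$ of the arcs. Near such a point, $|\operatorname{Im}\zeta(z)|\le\frac12\log(1/|z-z_0|)+O(1)$. Hence
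\[
\Theta=1-\frac{\cos\zeta}{\cos\theta}
\]
belongs to the Hardy space $H^{3/2}$, and $\Theta(0)=0$. Writing $y=\operatorname{Im}\zeta$ on the circle, we have almost everywhere
\[
\Theta=1+j\,\frac{\sinh y}{\cos\theta}\quad\text{on }E,\qquad\Theta=1-\frac{\cosh y}{\cos\theta}<0\quad\text{outside }E .
\]
Thus $\sigma=\operatorname{Re}\Theta$ has mean zero, and $\log^+|P/Q|\le\sigma\log|P/Q|$ almost everywhere.

For $|z|\le1$, define $\tau(z)=\av{\sigma(w)\log|w-z|}$. On the circle, $|P|$ is a constant times $\prod_{i=1}^m|w-z_i|$ with all $|z_i|\le1$. Indeed, zeros outside the disk can be reflected into it, and missing zeros can be placed at the origin. The same holds for $|Q|$, with points $z_i'$. Since $\av\sigma=0$,
\begin{equation}\label{eq:osc}
\av{\log^+|P/Q|}\le\sum_{i=1}^m\big(\tau(z_i)-\tau(z_i')\big)\le m(\max\tau-\min\tau).
\end{equation}

By H\"older's inequality, $\tau$ is continuous on the closed disk. Expanding the logarithm in a power series gives
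\[
\tau(z)=-\frac12\operatorname{Re}\int_0^z\Theta(u)\,\frac{du}u .
\]
So $\tau$ is harmonic in the disk, and its extrema lie on the circle. There it is absolutely continuous, with $|d\tau/d\omega|=\frac12|\operatorname{Im}\Theta|$. The oscillation of a periodic function is at most half its total variation, whence
\begin{equation}\label{eq:tv}
\max\tau-\min\tau\le\frac\pi2\av{|\operatorname{Im}\Theta|}.
\end{equation}

The last mean depends only on $|E|$, as in the theorem of Stein and Weiss \cite{SW}. To compute it, let $f$ be bounded and continuous on the closed strip and harmonic inside. The mean value property gives $\av{f\circ\zeta}=f(\theta)$. The boundary values of $\zeta$ are therefore distributed according to the harmonic measure of the strip at $\theta$. On the line $\zeta=\pi/2+jy$, this measure has density
\[
\frac{\sin2\theta}{\pi(\cosh2y+\cos2\theta)}=\frac{\sin\theta\cos\theta}{\pi(\cosh^2y-\sin^2\theta)} .
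\]
Substituting $u=\cosh y$, we find
\[
\av{|\operatorname{Im}\Theta|}=\frac{2\sin\theta}\pi\int_1^\infty\frac{du}{u^2-\sin^2\theta}=\frac2\pi\artanh\sin\theta .
\]
Together with (\ref{eq:osc}) and (\ref{eq:tv}), this proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:cheb}}
\begin{proof}
By the parity of $\mathcal T_n$, the function $s^n\mathcal T_n(\delta/s)$ is a polynomial of degree at most $n/2$ in $s^2=(1-\cos\omega)/2$. It is nonzero at $s=0$. Hence $s^{2n}B_{n,\delta}$ is a strictly positive cosine polynomial of degree at most $n$, and the Fej\'er--Riesz theorem provides $D_{n,\delta}$. Outside $E_\delta$ we have $|\mathcal T_n(\delta/s)|\le1$, which gives the stated bound there.

On $E_\delta$, put $\varphi=\arcosh(\delta/s)$, so that $\mathcal T_n(\delta/s)=\cosh n\varphi$. Then
\[
\frac{e^{2n\varphi}}{4m}\le B_{n,\delta}\le2e^{2n\varphi}.
\]
Since $\int_0^1\arcosh(1/u)\,du=\pi/2$, we have
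\[
\av{1_{E_\delta}\varphi}=\frac2\pi\int_0^\delta\frac{\arcosh(\delta/s)}{\sqrt{1-s^2}}\,ds=\delta+O(\delta^3).
\]
This gives the estimate for $\av{\log B_{n,\delta}}$.

Finally, let $t=\log(2m)/n$. Where $\varphi\ge t$ we have $B_{n,\delta}\ge m$. The remaining part of $E_\delta$ is $\{\delta/\cosh t<s<\delta\}$, which has measure $O(\delta t^2)$. Since $B_{n,\delta}\ge1$ everywhere, the last estimate follows.
\end{proof}

\end{document}
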